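\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Train Until Stuck, Then Query: Exact Label Budgets for Detecting a Gaussian Outlier Cluster in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active outlier detection trains on unlabeled data and then buys labels. We determine when to ask, which samples to ask about, and how much can be gained, in the following model. There are $n$ samples in $\R^d$ with $n/d\to\alpha$. Inliers are standard Gaussian, and a fraction $p$ of outliers is shifted by one unknown Gaussian vector of squared length about $\lambda$, with $p$ and $\lambda$ known. For all $p,\lambda,\alpha$ and all but countably many label fractions, we find the limiting optimal test AUC for two classes: all adaptive learners, and \emph{first-order} learners, which use a bounded number of matrix--vector products. This includes parameters at which the posterior has discontinuous phase transitions and the two answers differ. Both optima are approached by exhausting the data at hand and then querying posterior probabilities nearest $1/2$. In a further limit of rare outliers ($p\to0$, $S=\alpha p\lambda^2\to\infty$, $\alpha p\lambda\to0$, $pS\log S\to0$), the optimal first-order AUC jumps from $1/2$ to $1$ at $n/(S\log S)$ labels. Unlimited computation leaves this threshold unchanged if $S\le(4-\delta)\log(1/p)$, and makes every positive label fraction sufficient if $S\ge(4+\delta)\log(1/p)$.
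\end{abstract}

\section*{Introduction}

\paragraph{Outlier Detection}
Outlier detection (OD) looks for the abnormal samples in a contaminated data set. One successful unsupervised approach uses the \emph{inlier-memorization (IM) effect}: a generative model tends to fit inliers before it fits outliers \cite{odim,altbi}. Kang, Park and Kim \cite{imboost} point to two situations in which this signal is not enough. The outliers may overlap the inliers, or they may form a cluster of their own. Their method, IMBoost, follows an unsupervised warm-up with rounds of label queries, and it queries samples whose estimated inlier probability is near $1/2$.

Their analysis assumes the IM effect and treats the labeled samples as independent draws, so it does not model the query rule. They leave open which querying strategy is optimal and how random queries should be combined with targeted ones. Behind these questions lies another. When training fails on a cluster of outliers, do labels supply missing information, or do they only replace missing computation?

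\paragraph{Overview of Our Results}
We answer these questions for Gaussian inliers and one shifted Gaussian cluster of outliers, with known parameters and sample size proportional to dimension. Theorem~\ref{thm:main} gives the optimal test AUC of arbitrary adaptive learners and of first-order learners, at all but countably many budgets. The two answers come from the same one-dimensional control problem. Its constraint holds pointwise for first-order learners, and only in integrated form for arbitrary ones. The same query rule is optimal for both. Theorem~\ref{thm:rare} solves both problems in a limit of rare outliers and locates the signal strength at which labels become a substitute for computation.

The main difficulty is that an arbitrary learner may choose among exponentially many query sets after inspecting all the data. Leave-one-out arguments then fail, and a few labels can make the posterior jump. Proposition~\ref{prop:state} describes the posterior under every such strategy, including the rule that its jumps obey, once a vanishing fraction of random labels is added.

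We first discuss earlier work, then describe the model and the two procedures, and then state the results and their implications. All proofs are in the appendix.

\section*{Related Works}

Kim and Kim \cite{kimkim} prove an IM effect for a simple autoencoder with well-separated outliers and no queries. For pool-based active learning in proportional dimension, the closest work is that of Cui, Saglietti and Zdeborov\'a \cite{csz}. They derive limits for the perceptron by the non-rigorous replica method and propose uncertainty sampling driven by message passing. Our first-order procedure follows that idea. Cui and Lu \cite{cuilu} prove exact errors for given selection rules combined with convex empirical risk minimization. Cui, Mignacco and Mori \cite{cmm} optimize over a class of margin-based policies for streaming data. Margin-based sampling can also lose to random sampling in high dimension \cite{tifrea}, so its optimality cannot be taken for granted. None of these works proves an exact optimum over all adaptive pool-based learners.

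Without labels, or with random labels, Bayes limits for rank-one models of this kind are known \cite{miolane,lm}. So are label-free all-or-nothing thresholds for sparse signals \cite{bmr}, to which the constant $4$ in Theorem~\ref{thm:rare} belongs. Lower bounds for first-order and matrix--vector algorithms without label queries appear in \cite{cmw,ser}.

We borrow several proof ideas: Gaussian conditioning \cite{bolt}, pinning \cite{pin,eldan}, Stein's method for local fields \cite{chatterjee}, the improved concentration of free energies over spread-out measures \cite{subag}, and interpolation \cite{guerra}. The integrated constraint is a form of the Maxwell construction \cite{mmu}, and our comparison of query rules resembles the ordering used for particle systems with selection \cite{demasi}. The new ingredients are a local-field estimate strong enough to survive adaptive selection (Lemma~\ref{lem:stein}) and the exact posterior entropy under such selection (Appendix A-VI).

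\section*{Proposed Method}

\subsection*{Preliminaries}

\paragraph{Mathematical Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Phi$ for the standard normal distribution function and $\sigma$ for the logistic function. The integral of $f$ against a measure $\nu$ is $\nu f$.

\begin{assumption}[Gaussian Outlier Cluster]\label{ass}
The constants $p\in(0,1)$ and $\lambda,\alpha>0$ are known, and $n/d\to\alpha$. The rows of $X\in\R^{n\times d}$ are $x_i=y_i\mu+g_i$, where $y_i\sim\mathrm{Bernoulli}(p)$, $\mu\sim N(0,\frac\lambda dI_d)$ and $g_i\sim N(0,I_d)$ are independent. Outliers have $y_i=1$.
\end{assumption}

A learner with budget $b\in(0,1)$ sees $X$, queries at most $bn$ labels adaptively, and outputs a score $s:\R^d\to\R$. It may be randomized. Its AUC is $\Pr(s(\mu+g)>s(g'))$ for fresh standard Gaussians $g,g'$, with ties counted as $1/2$. The probability also averages over the training process.

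A learner is \emph{first-order} if it accesses $X$ only through adaptively chosen products $Xq$ and $X^\top a$, whose number is bounded as $n\to\infty$. Its other computations and its choice of queries are unrestricted.

\paragraph{A Scalar Model}
Let $Y\sim\mathrm{Bernoulli}(p)$, let $B$ be an independent Brownian motion, and put
\[
\ell_t=\logit p+t(Y-\tfrac12)+B_t .
\]
This is the log-odds of $Y$ given the path up to time $t$. It is a Markov process, whose kernel we denote by $P_t$. Let $v(\ell)$ and $h(\ell)$ be the variance and the entropy of $\mathrm{Bernoulli}(\sigma(\ell))$. Define
\[
M(t)=p-\frac{t}{\alpha\lambda(\lambda-t)},\qquad
\gamma_*=\frac{\alpha p\lambda^2}{1+\alpha p\lambda},\qquad
A(t)=\frac12\int_t^{\gamma_*}M(u)\,du .
\]
The function $M$ decreases from $p$ to $0$ on $[0,\gamma_*]$. The time $t$ will be the signal-to-noise ratio of the current score, and $M(t)$ the average label variance compatible with it.

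\paragraph{Query Schedules}
A \emph{schedule} consists of times $0=t_0\le\dots\le t_K<\gamma_*$ and nonnegative measures
\[
\nu_0\le\delta_{\logit p},\qquad \nu_k\le\nu_{k-1}P_{t_k-t_{k-1}}\quad(0<k<K).
\]
The measure $\nu_k$ describes the unlabeled samples, and the removed mass represents queries. The \emph{cost} is $1-\nu_{K-1}(\R)$ and the \emph{reach} is $t_K$. Put $m_k(t)=\nu_kP_{t-t_k}v$. We consider two constraints, each required for all $k<K$ and $t\in[t_k,t_{k+1}]$:
\[
\text{(P)}\quad m_k(t)\le M(t),\qquad\qquad
\text{(I)}\quad \int_t^{t_{k+1}}m_k(u)\,du\le\int_t^{t_{k+1}}M(u)\,du .
\]
Let $\Gamma_{\rm P}(b)$ and $\Gamma_{\rm I}(b)$ be the suprema of the reach over schedules of cost less than $b$ that satisfy (P) and (I), respectively. Both are nondecreasing, and $\Gamma_{\rm P}\le\Gamma_{\rm I}$.

\subsection*{Description of the Two Procedures}

Fix a small $\varepsilon>0$ and let $R=\lfloor b/\varepsilon\rfloor-1$. For an atomless $\nu$, let $\mathsf C\nu$ be obtained by removing the mass $\varepsilon$ with the smallest $|\ell|$.

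\paragraph{Procedure 1 (Unrestricted)}
Run rounds $0,\dots,R$. In each round after the first, query the $\lfloor\varepsilon n\rfloor$ unlabeled samples whose exact posterior probabilities are nearest $1/2$. End every round with a \emph{random block}: draw $N$ uniformly from $\{1,\dots,\lfloor n/\log n\rfloor\}$ and query $N$ independent uniform indices. Output $\ip{\hat\mu,\cdot}$, where $\hat\mu$ is the final posterior mean of $\mu$. This procedure may take exponential time.

\paragraph{Procedure 2 (First-Order)}
Maintain log-odds $\ell_i$, initially $\logit p$. Set $\eta_i=\sigma(\ell_i)$ for unlabeled samples and $\eta_i=y_i$ for labeled ones. Let $\Pi_a$ and $\Pi_q$ project onto the spans of the vectors $a$ and $q$ created so far. Also maintain a deterministic pair $(t,\nu)$, initially $(0,\delta_{\logit p})$. Repeat two steps.
\begin{enumerate}
\item \emph{Query if training has stalled}, meaning $M(t)-\nu v<\varepsilon$. In that case, stop if $R$ batches have been used. Otherwise query the $\lfloor\varepsilon n\rfloor$ unlabeled samples with the smallest $|\ell_i|$ and replace $\nu$ by $\mathsf C\nu$.
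\item \emph{Train.} Define $c>0$ by $M(t+c^2)=\nu v$. Create unit vectors $a\propto(I-\Pi_a)\eta$ and $q\propto(I-\Pi_q)X^\top a$, and update the projections. Put $o=(I-\Pi_a)Xq+c\eta$, add $co_i-c^2/2$ to each $\ell_i$, and replace $(t,\nu)$ by $(t+c^2,\nu P_{c^2})$.
\end{enumerate}
Output $\ip{\sum cq,\cdot}$, where the sum is over training steps. A step without a stall lowers $M(t)$ by at least $\varepsilon$, so there are at most $R+1/\varepsilon$ steps. The steps before the first stall form the warm-up.

\section*{Theoretical Analysis}

\begin{theorem}[Optimal Label--AUC Curves]\label{thm:main}
Let Assumption~\ref{ass} hold and let $b\in(0,1)$.
\begin{enumerate}
\item[(a)] Every learner with budget $b$ has $\limsup_n\AUC\le\Phi\big(\sqrt{\Gamma_{\rm I}(b+)/2}\big)$. For every $0<T<\Gamma_{\rm I}(b)$ and all small $\varepsilon$, Procedure~1 has $\liminf_n\AUC\ge\Phi\big(\sqrt{T/2}\big)$.
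\item[(b)] The same statements hold for first-order learners, with $\Gamma_{\rm P}$ and Procedure~2.
\end{enumerate}
In particular, the upper and lower bounds match for all but countably many $b$.
\end{theorem}

The next result varies the parameters after the limit $n\to\infty$ has been taken.

\begin{theorem}[Rare Outliers]\label{thm:rare}
Put $S=\alpha p\lambda^2$. Suppose that $p\to0$, $S\to\infty$, $\alpha p\lambda\to0$ and $pS\log S\to0$. Let $b=\beta/(S\log S)$ with $\beta>0$ fixed.
\begin{enumerate}
\item[(a)] $\Gamma_{\rm P}(b)\to0$ if $\beta<1$, and $\Gamma_{\rm P}(b)\to\infty$ if $\beta>1$.
\item[(b)] If $\limsup S/\log(1/p)<4$, the same holds for $\Gamma_{\rm I}(b)$.
\item[(c)] If $\liminf S/\log(1/p)>4$, then $\Gamma_{\rm I}(0+)\to\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main}(a) rests on a description of the posterior. For fixed $\varepsilon$ and $R$, call a learner \emph{staged} if it works in rounds $0,\dots,R$, each ending with a random block. Apart from these blocks, it makes no query in round $0$, at most $\lceil\varepsilon n\rceil$ queries in each later round, and at most $bn$ in total. Let $\F_j$ be its information after round $j$, let $\pi_j$ be the posterior, and let $\hat\mu_j=\E[\mu\mid\F_j]$.

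\begin{proposition}[Posterior under Arbitrary Queries]\label{prop:state}
Under Assumption~\ref{ass}, take any staged learner. For $0\le j\le R$, consider $|\hat\mu_j|^2$, the measure with mass $1/n$ at the posterior log-odds of each unlabeled sample, and $-\frac1n\log\pi_j(y)$. Every subsequence has a further subsequence on which these converge jointly in law. The limits $(\gamma_j,\nu_j,H_j)$ satisfy the following almost surely.
\begin{enumerate}
\item[(i)] $0<\gamma_0\le\dots\le\gamma_R<\gamma_*$, and $\nu_0$ is the law of $\ell_{\gamma_0}$. For $j\ge1$, $\nu_j\le\nu_{j-1}P_{\gamma_j-\gamma_{j-1}}$, and the two masses differ by at most $\varepsilon$.
\item[(ii)] $\nu_jv=M(\gamma_j)$.
\item[(iii)] $H_j=\nu_jh-A(\gamma_j)$, and $H_j\ge H_{j-1}-\varepsilon$ for $j\ge1$.
\item[(iv)] $\nu_jP_{t-\gamma_j}h-A(t)\le H_j$ for $t\in[\gamma_j,\gamma_*]$, and $\E h(\ell_t)-A(t)\le H_0$ for $t\in[0,\gamma_*]$.
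\end{enumerate}
\end{proposition}

\paragraph{Theoretical Implications}
The first question is \emph{when and where to query}. In this model, nothing is lost by postponing each batch until the data at hand are exhausted. Posterior probability $1/2$ is an optimal target for every outlier ratio. No mixture with random queries improves on this rule in the limit. In the regime of Theorem~\ref{thm:rare}, a schedule that removes mass only at time $0$, which corresponds to random labeling, needs cost at least $(T-o(1))/S$ to reach $T$ under (P); see \eqref{eq:rare}. This exceeds the optimal cost by a factor of about $T\log S$.

The second question is \emph{what labels buy}. Under Theorem~\ref{thm:rare}(b), they supply information that no algorithm can otherwise extract. Under Theorem~\ref{thm:rare}(c), unlimited computation needs an arbitrarily small fraction of labels, while first-order learners still need about $d/(p\lambda^2\log S)$ of them.

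\section*{Concluding Remarks}
For one Gaussian outlier cluster in proportional dimension, we found the optimal label--AUC curves with and without a first-order restriction, and a query rule that approaches both. The results concern this model and do not analyze the neural networks used by IMBoost. We have not shown that $\Gamma_{\rm P}$ bounds all polynomial-time learners. An unknown inlier covariance and several outlier clusters are natural next cases.

\section*{A. Proof of Theoretical Results}

Constants $C$ do not depend on $n$. Put $L=\log n$, $\kappa=p+1/(\alpha\lambda)$ and $J_0(x)=(x-\log(1+x))/(2\alpha)$. Direct calculation gives
\begin{equation}\label{eq:alg}
M(t)=\kappa-\frac1{\alpha(\lambda-t)},\qquad A(t)=J_0\big(\alpha\kappa(\lambda-t)-1\big).
\end{equation}
We use Gaussian concentration, including $\|X\|\le C\sqrt n$ outside an exponentially unlikely event, and three standard facts.
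\begin{itemize}
\item If a bounded vector $z$ is observed as $\sqrt r z+g$ with $g$ standard Gaussian, then $\frac{d}{dr}I=\frac12\mmse$ and $\frac d{dr}\mmse=-\E\|\Cov(z\mid\text{observation})\|_F^2$ \cite{gsv,eldan}.
\item The channel $x\mapsto\sqrt\vartheta x+\sqrt{1-\vartheta}g$ multiplies relative entropy with respect to the standard Gaussian by at most $\vartheta$ \cite{gross}.
\item $W_2^2(Q,N(0,\Sigma))\le2\|\Sigma\|\,\KL(Q\|N(0,\Sigma))$ \cite{tal}.
\end{itemize}

\subsection*{A-I. Two Elementary Lemmas}

\begin{lemma}\label{lem:auc}
Suppose that the score is $\F$-measurable, $\hat\mu=\E[\mu\mid\F]$, and $\|\Cov(\mu\mid\F)\|\to0$ in probability. Then $\AUC\le\E\Phi(|\hat\mu|/\sqrt2)+o(1)$.
\end{lemma}
\begin{proof}
Restrict the posterior to $|\mu-\hat\mu|\le C$, which changes it by $o_P(1)$ in total variation. For independent draws $\mu,\mu'$ from it, the $\chi^2$ divergence of the law of $\mu+g$ from $N(\hat\mu,I)$ is $\E e^{\ip{\mu-\hat\mu,\mu'-\hat\mu}}-1=o_P(1)$. By the Neyman--Pearson lemma, the best AUC for $N(\hat\mu,I)$ against $N(0,I)$ is $\Phi(|\hat\mu|/\sqrt2)$.
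\end{proof}

In its own filtration, $\ell_t$ is a diffusion with unit variance and odd drift $\sigma(\ell)-\frac12$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\partial_tP_tv=-P_t(v^2),\qquad \partial_tP_th=-\tfrac12P_tv .
\end{equation}
Write $\nu'\preceq\nu$ if $\nu'(|\ell|\ge r)\le\nu(|\ell|\ge r)$ for all $r\ge0$. The process $|\ell_t|$ is continuous and strongly Markov. Coupling two copies so that they coalesce on meeting shows that $P_t$ preserves $\preceq$ and that $P_tv$ is nonincreasing in $|\ell|$.

\begin{lemma}\label{lem:greedy}
Fix one of the constraints (P), (I), with its function $\Gamma$, and let $T<\Gamma(b)$. The following holds for all small $\varepsilon$, with $R=\lfloor b/\varepsilon\rfloor-1$. Let $0<\gamma_0\le\dots\le\gamma_R<\gamma_*$, let $\nu_0$ be the law of $\ell_{\gamma_0}$, and let $\nu_{j+1}=(\mathsf C\nu_j)P_{\gamma_{j+1}-\gamma_j}$. Suppose that for every $j$,
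\[
\text{in case (P):}\ \ \nu_jv\ge M(\gamma_j)-\varepsilon;\qquad
\text{in case (I):}\ \int_{\gamma_j}^t\big(\nu_jP_{u-\gamma_j}v-M(u)\big)du\ge0\ \text{ for } t\in[\gamma_j,\gamma_*].
\]
Then $\gamma_R>T$.
\end{lemma}
\begin{proof}
Take a feasible schedule $(t_k,\nu'_k)$ with reach above $T$ and cost below $b$. Multiply all its measures by a constant slightly less than one. Its cost $b'$ is still below $b$, and since $M(t_K)>0$, the constraint now holds with $M-\delta$ in place of $M$ for some $\delta>0$. Take $\varepsilon<\delta/2$ with $R\varepsilon>b'$, and suppose that $\gamma_R\le T$.

For each $j$, choose $k$ with $t_k\le\gamma_j<t_{k+1}$ and put $\xi_j=\nu'_kP_{\gamma_j-t_k}$. We claim that $\xi_j\preceq\nu_j$ implies $\xi_j\preceq\mathsf C\nu_j$. Let $f=v$ in case (P). In case (I), let $f$ be the average of $P_sv$ over $0\le s\le t_{k+1}-\gamma_j$. Then $0\le f\le1/4$, $f$ is nonincreasing in $|\ell|$, and the hypotheses give
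\[
(\mathsf C\nu_j)f\ge\nu_jf-\varepsilon/4\ge\xi_jf+\delta-5\varepsilon/4>\xi_jf .
\]
Let $z$ be the mass of $\mathsf C\nu_j$. Each tail of $\mathsf C\nu_j$ is the minimum of $z$ and the tail of $\nu_j$. So the claim can fail only if $\xi_j$ has mass above $z$. But then the outermost part of $\xi_j$ of mass $z$ is $\preceq\mathsf C\nu_j$ and has the same mass. It therefore integrates $f$ to at least $(\mathsf C\nu_j)f$, a contradiction.

Now $\xi_0\le\nu_0$ and $\xi_{j+1}\le\xi_jP_{\gamma_{j+1}-\gamma_j}$. By induction, $\xi_R\preceq\nu_R$. Comparing masses gives $1-b'\le1-R\varepsilon$, which is false.
\end{proof}

\subsection*{A-II. Proof of Theorem 1(b)}

We may assume that the vectors $a$ are orthonormal, and likewise the vectors $q$. After each product $X^\top a$, insert the product with the unit vector $q\propto(I-\Pi_q)X^\top a$, and call the two a \emph{pair}.

Given $y$, $\mu$ and the past, the noise matrix is still standard Gaussian on the orthogonal complements of the vectors used. Hence the new parts of the answers $X^\top a$ and $Xq$ can be generated as
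\[
(I-\Pi_q)(\ip{y,a}\mu+g')\qquad\text{and}\qquad(I-\Pi_a)o^*,\quad o^*=\ip{\mu,q}y+g,
\]
with fresh standard Gaussians $g,g'$. We include the whole of $o^*$ in the past. Put $t=|\Pi_q\mu|^2$ and $V=|\mu|^2-t$.

\paragraph{(i) Progress on $\mu$}
In a pair, $\ip{\mu,q}^2=\ip{y,a}^2V^2/(\ip{y,a}^2V+d)+o_P(1)$. Thus $1/V$ increases by $\ip{y,a}^2/d+o_P(1)$. Between pairs, the likelihood of the past depends on $\mu$ only through $\Pi_q\mu$ and $|\mu|$. So, given the past and $\Pi_q\mu$, the rest of $\mu$ is rotationally invariant, and every unpaired $q$ has $\ip{\mu,q}=o_P(1)$. By \eqref{eq:alg}, after each pair,
\begin{equation}\label{eq:fo}
M(t)=p-|\Pi_ay|^2/n+o_P(1).
\end{equation}

\paragraph{(ii) Progress on $y$}
Let $\ell^*_i=\logit p+\sum(\ip{\mu,q}o^*_i-\ip{\mu,q}^2/2)$, summed over the products so far. Define $\eta^*$ from $\ell^*$ as in Procedure~2, and let $\nu^*$ put mass $1/n$ at each unlabeled $\ell_i^*$.

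Consider a reference law in which each $\ip{y,a}$ in the answers is replaced by an independent $N(0,n)$ variable. Under it, given $\mu$ and the past, the $y_i$ are independent with means $\eta_i^*$. Hoeffding's inequality gives two facts, each with failure probability $e^{-\Omega(n)}$ at any fixed accuracy. First, $\ip{a,y-\eta^*}/\sqrt n$ is small for a unit vector $a$ determined by the past. Second, a product $Xq$ changes $\nu^*$ approximately into $\nu^*P_{\ip{\mu,q}^2}$, as tested by a fixed bounded function. The relative entropy of the true law from the reference law is $O(\log n)$. Both facts therefore hold under the true law with probability tending to one.

At the start of a pair, with its new vector $a$ included in $\Pi_a$, it follows that
\[
|\Pi_ay|^2/n=|\Pi_a\eta^*|^2/n+o_P(1)\le|\eta^*|^2/n+o_P(1)=p-\nu^*v+o_P(1).
\]
By \eqref{eq:fo}, the new value $t'$ of $t$ satisfies
\begin{equation}\label{eq:step}
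M(t')\ge\nu^*v-o_P(1),
\end{equation}
with asymptotic equality if $\eta^*$ is within $o_P(\sqrt n)$ of the range of $\Pi_a$.

\paragraph{(iii) Conclusion}
In any subsequential limit, the successive values of $(t,\nu^*)$ form a random schedule of cost at most $b$. It satisfies (P), because $m_k(t)\le\nu_kv\le M(t_{k+1})\le M(t)$. Its reach is thus at most $\Gamma_{\rm P}(b+)$. Lemma~\ref{lem:auc}, applied to the past and $\Pi_q\mu$, gives the upper bound.

For Procedure~2, take $\varepsilon<p^2$, so that there is no stall at $t=0$. By \eqref{eq:ito}, $\nu v<M(t)$ after every step, so $c$ is well defined. We show inductively that $|\ell-\ell^*|=o_P(\sqrt n)$ and that $(|\Pi_q\mu|^2,\nu^*)$ converges to the deterministic pair $(t,\nu)$.

In a training step, $\eta$ lies in the range of the updated $\Pi_a$. So $\Pi_ay=\eta+o_P(\sqrt n)$ and \eqref{eq:step} is an equality. Since $\ip{\eta,a}\ge0$, we get $\ip{\mu,q}\to c$ and $|o-o^*|=o_P(\sqrt n)$. Query steps preserve convergence because $\nu$ has a density. This completes the induction.

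The output therefore has $\AUC\to\Phi(\sqrt{t/2})$ at the final $t$. Lemma~\ref{lem:greedy}, applied to the $R+1$ stall times, gives $t>T$. \qed

\subsection*{A-III. Stability of the Posterior}

Fix a staged learner and a round $j$, and drop the index $j$. Put $\theta=(y,\mu)$, $\eta=\E[y\mid\F]$, $w=(y/\sqrt n,\mu)$ and $u=w-\E[w\mid\F]$.

\begin{lemma}\label{lem:stable}
For every random variable $\zeta$,
\[
\E\big|\E[u\mid\F,\zeta]\big|^2\le CL^{-4}+CL^5\,I(\theta;\zeta\mid\F)/n .
\]
Moreover, $\E\|\Cov(w\mid\F)\|\to0$ and $|\hat\mu-X^\top\eta/(\kappa n)|=o_P(1)$.
\end{lemma}
\begin{proof}
Let $\mathfrak h(\cdot)=\frac1n\sum_iH(y_i\mid\cdot)$. Let $\Lambda$ consist of $k=\lfloor n/L^5\rfloor$ further uniform indices and their labels. The quantity $\mathfrak h$ is bounded and nonincreasing in the size of the last random block. That size is uniform, so $\mathfrak h(\F)-\mathfrak h(\F,\Lambda)\le CL^{-4}$. The chain rule gives
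\[
k\,\mathfrak h(\F,\Lambda)\le I(y;\Lambda\mid\F)\le I(\theta;\zeta\mid\F)+k\,\mathfrak h(\F,\zeta).
\]
This bounds $\mathfrak h(\F)-\mathfrak h(\F,\zeta)$, and Pinsker's inequality gives the claim for the $y$ coordinates.

Given $y$ and $\F$, we have $\mu=X^\top y/\kappa_y+\xi/\sqrt{\kappa_y}$, where $\kappa_y=d/\lambda+|y|^2$ and $\xi$ is standard Gaussian. Replacing $\kappa_y$ by its mean $(\kappa+o(1))n$ costs $O(n^{-1/2})$ in $L^2$. Also $\E|\E[\xi\mid\F,\zeta]|^2\le2I(\theta;\zeta\mid\F)$ by the transport inequality. This proves the claim for the $\mu$ coordinates and the formula for $\hat\mu$.

Finally, take $\zeta=\operatorname{sign}\ip{u,e}$, where $e$ is a top eigenvector of $\Cov(w\mid\F)$. Then $\E|\ip{u,e}|\to0$. Since $\E|u|^4\le C$, also $\E\ip{u,e}^2\to0$.
\end{proof}

\subsection*{A-IV. Local Fields Remain Gaussian}

Fix $\psi:\{0,1\}\times\R\to\R$, smooth and compactly supported in its second argument. For $a\in[-1,1]^n$, put $V=\lambda-|\hat\mu|^2$ and
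\[
z_i=\ip{x_i,\mu-\hat\mu}-V(y_i-\eta_i),\qquad
\Psi=\sum_ia_i\big(z_i\psi(y_i,z_i)-V\psi'(y_i,z_i)\big).
\]

\begin{lemma}\label{lem:stein}
For every $\F$-measurable $a$, we have $\Psi=o_P(n)$.
\end{lemma}
\begin{proof}
Let $\Theta=\{0,1\}^n\times\{\mu:||\mu|^2-\lambda|\le n^{-1/4}\}$. We first prove a bound for pure noise whose failure probability is small enough for a union bound over all choices of the learner.

\emph{Step 1: a penalized free energy.}
In Steps 1--3, $X$ is standard Gaussian. The vectors $a$, $\eta\in[0,1]^n$ and $\hat\mu$ are deterministic, with $|\hat\mu|\le2\sqrt\lambda$, and $u=w-(\eta/\sqrt n,\hat\mu)$. For any fixed probability measure $\rho$ on $\Theta$, let $\pi_X(d\theta)\propto e^{y^\top X\mu}\rho(d\theta)$. Define
\[
\Pen(\theta)=L^{10}\log\int e^{nL^{-9}\ip{u,u'}}\pi_X(d\theta'),\qquad
\Xi=\Psi-\Pen,\qquad
G(X)=L^{11}\log\int e^{L^{-11}\Xi}\,d\pi_X .
\]
Their gradients in $X$ are averages of rank-one matrices. In nuclear norm,
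\begin{equation}\label{eq:nuc}
\|\nabla\Xi\|_*\le CL^{10}\sqrt n,\qquad\|\nabla G\|_*\le CL^{11}\sqrt n .
\end{equation}

Fix $X$ and draw $\theta$ from $\tilde\pi\propto e^{L^{-11}\Xi}\pi_X$. Let $\zeta=(r,\sqrt rw+g)$, with $r$ uniform on $[0,\sqrt n]$ and $g$ standard Gaussian. In Steps 1 and 2, $\E$ averages over $(\theta,\zeta)$ and a bar denotes conditional expectation given $\zeta$. The Gaussian channel identities give
\begin{equation}\label{eq:pin}
\E\|\Cov(w\mid\zeta)\|_F^2\le Cn^{-1/2},\qquad I(\theta;\zeta)\le C\sqrt n .
\end{equation}
Apply the Gibbs variational inequality to $\Pen$ with the trial measure $\tilde\pi(\cdot\mid\zeta)$, and average:
\[
\E\Pen\ge nL\,\E|\bar u|^2-L^{10}\big(\KL(\tilde\pi\|\pi_X)+I(\theta;\zeta)\big).
\]
Since $G=\E\Xi-L^{11}\KL(\tilde\pi\|\pi_X)$, we obtain
\begin{equation}\label{eq:G}
G\le\E\Psi-nL\,\E|\bar u|^2+CL^{10}\sqrt n .
\end{equation}

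\emph{Step 2: $\E\Psi$ is nearly a Gaussian divergence.}
Put $f_i=a_i\psi(y_i,z_i)$ and $W(X)=\E[(f-\bar f)(\mu-\bar\mu)^\top]$. By \eqref{eq:pin}, $\|W\|\le Cn^{3/8}$. The channel from $\theta$ to $\zeta$ does not depend on $X$. The derivatives of $\bar f$ and $\bar\mu$ multiply conditionally centered factors and so contribute nothing. Hence
\[
\operatorname{div}W=\E\Big[\sum_ia_i\psi'(y_i,z_i)\ip{\mu-\hat\mu,\mu-\bar\mu}\Big]+\E\big[(f-\bar f)^\top(\mathcal S-\E\mathcal S)(\mu-\bar\mu)\big],
\]
where $\mathcal S=y\mu^\top+L^{-11}\nabla\Xi$. By \eqref{eq:nuc}, the term $L^{-11}\nabla\Xi$ contributes $O(n/L)$ and $\E\mathcal S$ contributes $O(n^{7/8})$.

Next, $\ip{\mu,\mu-\bar\mu}=|\mu|^2-|\bar\mu|^2-\ip{\bar\mu,\mu-\bar\mu}$. By \eqref{eq:pin}, both this and $\ip{\mu-\hat\mu,\mu-\bar\mu}$ differ from $V$ by $O(\E|\bar u|+n^{-1/8})$ in $L^1$. Also,
\[
\E\ip{f-\bar f,y}=\E\ip{f,y-\eta}+O(n\E|\bar u|),\qquad
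\ip{X,W}=\E[f^\top X(\mu-\hat\mu)]+O(\sqrt n\|X\|\,\E|\bar u|).
\]
Together these give
\[
\ip{X,W}-\operatorname{div}W=\E\Psi+O\big((n+\sqrt n\|X\|)\E|\bar u|+n/L\big).
\]
Combining this with \eqref{eq:G} and completing the square yields
\[
G\le\ip{X,W}-\operatorname{div}W+D,\qquad D=C_1(n+\|X\|^2)/L .
\]

\emph{Step 3: a superexponential tail.}
Let $\tilde G=G-2D$. For $0\le\beta\le L^3$ and large $n$, Gaussian integration by parts gives
\[
\E_X[\tilde Ge^{\beta\tilde G}]\le\E_X\big[(\beta\ip{\nabla\tilde G,W}-D)e^{\beta\tilde G}\big]\le0,
\]
because $|\ip{\nabla\tilde G,W}|\le Cn^{3/8}(L^{11}\sqrt n+\|X\|)$. The integration is justified since $W$ and $e^{\beta\tilde G}$ are bounded and Lipschitz. Thus $\E_Xe^{L^3\tilde G}\le1$ and $\Pr(\tilde G>n/L)\le e^{-nL^2}$.

\emph{Step 4: the actual posterior.}
Queries depend only on what the learner has seen and on independent randomness. So the posterior restricted to $\Theta$ is $\pi_X$ for one of $3^n$ measures $\rho$, one for each pattern of revealed labels. On $\{\|X\|\le C\sqrt n\}$, the function $G$ is $n^2$-Lipschitz in $(a,\eta,\hat\mu)$, and these parameters have an $n^{-3}$-net of size $e^{CnL}$. On the same event, the law of $X$ given any $\theta\in\Theta$ has density at most $e^{Cn}$ with respect to the standard Gaussian law.

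A union bound now shows that $G\le Cn/L$ for all parameters at once, with probability tending to one under the true model. Given $\F$ and $\theta\in\Theta$, the true $\theta$ has law $\pi_X$. Markov's inequality gives $\Psi\le\Pen+Cn/L$ with probability tending to one.

It remains to bound $\Pen$. If $\theta\in\Theta$, draw $\zeta=\theta'$ from the tilted measure in the definition of $\Pen$. Otherwise let $\zeta$ be a special symbol. The tilt is bounded, so $I(\theta;\zeta\mid\F)\le CnL^{-9}$. Lemma~\ref{lem:stable} gives
\[
\E[\Pen;\theta\in\Theta]\le nL\,\E[\ip{u,u'};\theta\in\Theta]\le Cn/L .
\]
By Jensen's inequality, $\Pen\ge-CnL\,|\E[u\mid\F,\theta\in\Theta]|$ on $\Theta$. Lemma~\ref{lem:stable} with $\zeta=1_\Theta$ bounds the expected negative part by $Cn/L$. Hence $\Pen=o_P(n)$. Applying the result to $a$ and $-a$ finishes the proof.
\end{proof}

\subsection*{A-V. Proof of Proposition 1(i) and (ii)}

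Let $\phi_i=\ip{x_i,\mu}$, let $\omega_{j,i}=\ip{x_i,\hat\mu_j}-(\lambda-|\hat\mu_j|^2)\eta_{j,i}$, and let $U_{j,i}$ indicate that sample $i$ is unlabeled after round $j$. The empirical law of $(y_i,\phi_i,(\eta_{j,i},\omega_{j,i},U_{j,i})_j)$ has second moments $O_P(1)$. Also,
\begin{equation}\label{eq:ui}
\Pr(-\log\pi_j(y)>n\log2+x)\le e^{-x}.
\end{equation}
So, along a subsequence, this empirical law converges in law jointly with $|\hat\mu_j|^2$ and $-\frac1n\log\pi_j(y)$.

Fix a realization of the limit. In this subsection, expectations refer to the limiting empirical law. Put $V_j=\lambda-\gamma_j\ge0$, and let $\mathcal G_j$ be generated by $(\eta_l,\omega_l,U_l)_{l\le j}$. Testing against countably many functions shows that, for almost every realization, the following hold.
\begin{enumerate}
\item[(a)] $Z_j=\phi-\omega_j-V_jy$ is $N(0,V_j)$ and independent of $(\mathcal G_j,y)$. This is Lemma~\ref{lem:stein} with Stein's characterization of the normal law. By the law of large numbers it also holds for $j=-1$, with $\gamma_{-1}=\omega_{-1}=0$ and $\mathcal G_{-1}$ trivial.
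\item[(b)] $\E[y\mid\mathcal G_j]=\eta_j$, by the covariance bound in Lemma~\ref{lem:stable}.
\item[(c)] On $\{U_j=1\}$, the log-odds of $y$ given $(\mathcal G_j,\phi)$ is $\logit p+\phi-\lambda/2$. Indeed, given $\F_j$ and $\mu$, the unlabeled $y_i$ are independent with log-odds $\logit p+\phi_i-|\mu|^2/2$.
\item[(d)] $\kappa\gamma_j=\E[\eta_j(\omega_j+V_j\eta_j)]$, by the formula for $\hat\mu$ in Lemma~\ref{lem:stable}.
\end{enumerate}

For $l<j$, the variable $Z_l-Z_j=\omega_j-\omega_l-(\gamma_j-\gamma_l)y$ is determined by $(\mathcal G_j,y)$. Dividing conditional characteristic functions in (a) shows that $\gamma_j\ge\gamma_l$, and that this variable is $N(0,\gamma_j-\gamma_l)$ and independent of $(\mathcal G_l,y)$.

In particular, $\E[\eta_j\omega_j]=\E[y\omega_j]=p\gamma_j$. Then (d) reads $V_j\E\eta_j^2=\gamma_j/(\alpha\lambda)$. As $\E\eta_j^2\ge p^2$, we get $0<\gamma_j<\lambda$ and $\E[\eta_j(1-\eta_j)]=M(\gamma_j)$.

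By (a), (b) and Bayes' rule, the log-odds in (c) also equals $\logit\eta_j+\phi-\omega_j-V_j/2$. Hence
\[
\logit\eta_j=\logit p+\omega_j-\gamma_j/2\qquad\text{on }\{U_j=1\}.
\]
On $\{U_{j-1}=1\}$, given $\mathcal G_{j-1}$, the right side is thus obtained from $\logit\eta_{j-1}$ by the kernel $P_{\gamma_j-\gamma_{j-1}}$. This proves (i) and (ii). The strict inequality $\gamma_R<\gamma_*$ follows from $\nu_Rv>0$.

For Procedure~1, $U_j$ is determined by $U_{j-1}$ and a threshold on $|\logit\eta_{j-1}|$, because $\nu_{j-1}$ is atomless. In that case,
\begin{equation}\label{eq:us}
\nu_j=(\mathsf C\nu_{j-1})P_{\gamma_j-\gamma_{j-1}} .
\end{equation}

\subsection*{A-VI. Proof of Proposition 1(iii)}

The difference $\log\pi_j(y)-\log\pi_{j-1}(y)$ is minus the conditional log-probability of the answers in round $j$. Given the random indices, there are at most $2^{\varepsilon n+o(n)}$ answer strings. Hence $H_j\ge H_{j-1}-\varepsilon$.

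Now fix $j$ and drop it. Put $V=\lambda-\gamma$, $m=M(\gamma)>0$, $\chi=\alpha mV$ and $J=\nu h-H$. By \eqref{eq:alg},
\[
1+\chi=\alpha\kappa V,\qquad A(\gamma)=J_0(\chi),\qquad J_0'(\chi)=m/(2\alpha\kappa).
\]
We must show that $J=J_0(\chi)$. We will transfer the posterior to a pure-noise matrix and then add noise to that matrix. If $J>J_0(\chi)$, the result would violate the nonnegativity of relative entropy from the posterior.

\paragraph{Step 1: a type class}
Divide the unlabeled indices into $\lceil L\rceil$ bins according to $\eta_i$, using intervals of equal length. Use two more bins for the labeled inliers and outliers. Let $\T$ be the set of binary vectors with as many ones as $y$ in every bin. Let $\mathsf U$ be the uniform law on $\T$, let $\bar\eta$ be its mean, and let $\pi_\T=\pi(\cdot\mid\T)$. For $y'\in\T$, write $z=y'-\bar\eta$. Then $z$ sums to zero in each bin, and $|z|$ is constant on $\T$.

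Given $\F$, there are $e^{O(L^2)}$ possible sets $\T$, so $\log\pi(\T)=o_P(n)$. The vector $\bar\eta$ is the binwise average of $\E[y\mid\F,\T]$. Lemma~\ref{lem:stable} therefore gives $\E|\bar\eta-\eta|\le C\sqrt n/L$. Adding to $\zeta=\T$ the sign of $y-\bar\eta$ along a top eigenvector of $\E_{\pi_\T}zz^\top$ gives $\E\|\E_{\pi_\T}zz^\top\|\le Cn/L$. Call a law $Q$ on $\T$ \emph{spread} if $\|\E_Qzz^\top\|\le n/\sqrt L$. Then $\pi_\T$ is spread with probability tending to one, and $\mathsf U$ is spread for large $n$.

\paragraph{Step 2: uniform concentration}
For $J'\in\{0,\frac1n,\dots,1\}$, define
\[
F_\T(X,J')=\max\big\{\E_Q|X^\top z|/n:\ Q\text{ spread},\ \KL(Q\|\mathsf U)\le nJ'\big\}.
\]
By Cauchy--Schwarz, this is $(n\sqrt L)^{-1/2}$-Lipschitz in Frobenius norm. For a standard Gaussian matrix, it deviates from its mean by $L^{-1/8}$ with probability at most $2e^{-nL^{1/4}/2}$. There are $e^{O(n\log L)}$ choices of bins, $\T$ and $J'$. Using the density bound $e^{Cn}$ from Appendix A-IV, we see that with probability tending to one, the actual $X$ has every $F_\T(X,J')$ within $L^{-1/8}$ of its Gaussian mean.

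\paragraph{Step 3: the posterior on $\T$}
We have $|X^\top y|^2/n^2\to p\lambda\kappa$ in $L^1$, and $y$ is a draw from $\pi_\T$. Use a Skorokhod representation to make this convergence, its $\pi_\T$-average, and the convergences above almost sure. Then fix an outcome. In particular, $|z|^2=nm+o(n)$ and $\log|\T|=n\,\nu h+o(n)$.

By Appendix A-V, on unlabeled indices $\ip{x_i,\hat\mu}$ is asymptotically a function of $\eta_i$. Its empirical second moment is bounded. So on these indices $X\hat\mu$ is within $o(n)$ in $\ell^1$ of a vector that is constant on bins. Since $|z_i|\le1$ and $z$ vanishes on labeled indices, $\ip{X\hat\mu,z}=o(n)$ uniformly on $\T$. Also $X^\top\bar\eta=\kappa n\hat\mu+o(n)$. Thus, with $r=|X^\top z|/n$,
\[
|X^\top y'|^2/n^2=\kappa^2\gamma+r^2+o(1)\quad\text{uniformly on }\T .
\]
At $y$, and in $\pi_\T$-mean, $r^2$ therefore converges to $r_0^2=p\lambda\kappa-\kappa^2\gamma=m(1+\chi)/\alpha$.

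Integrating out $\mu$ gives $\pi(y')\propto\exp(|X^\top y'|^2/(2\kappa_y))$ on $\T$. Hence $\frac1n\log\pi(y')=-H+(r^2-r_0^2)/(2\kappa)+o(1)$, uniformly. It follows that $\KL(\pi_\T\|\mathsf U)=nJ+o(n)$. Using also $\KL(Q\|\pi)\ge0$ for every $Q$, we obtain
\begin{align}
F_\T(X,J_n)&\ge r_0-o(1)\quad\text{for some }J_n\to J,\label{eq:low}\\
J'&\ge J+\big(F_\T(X,J')^2-r_0^2\big)/(2\kappa)-o(1)\quad\text{uniformly in }J'.\label{eq:up}
\end{align}
By Step 2, both statements also hold for a fresh standard Gaussian matrix, with errors that tend to zero in mean.

\paragraph{Step 4: adding noise}
Draw a standard Gaussian matrix $X'$, and then draw $z$ from a maximizer for $F_\T(X',J_n)$. By averaging over permutations within bins, we may choose the maximizer equivariantly. The marginal law of $z$ is then uniform, so $I(z;X')\le nJ_n$. Define $\chi'$ by $\E|X'^\top z|^2=d|z|^2(1+\chi')$. By \eqref{eq:low}, $\chi'\ge\chi-o(1)$.

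Let $\mathsf P_{\chi,z}$ be the law of a matrix with independent columns $N(0,I+\chi zz^\top/|z|^2)$. Its log-density with respect to the standard Gaussian law is
\begin{equation}\label{eq:dens}
\frac{\chi}{2(1+\chi)}\frac{|X^\top z|^2}{|z|^2}-\frac d2\log(1+\chi).
\end{equation}
Let $\mathcal D=\frac1n\E\,\KL(\mathrm{Law}(X'\mid z)\|\mathsf P_{\chi,z})$. Then
\begin{equation}\label{eq:dec}
J+o(1)\ge I(z;X')/n=J_0(\chi)+J_0'(\chi)(\chi'-\chi)+\mathcal D+o(1).
\end{equation}
In particular, $\Delta=J-J_0(\chi)\ge0$.

For $s\in(0,1)$, let $X''=\sqrt sX'+\sqrt{1-s}\,N$ with $N$ an independent standard Gaussian matrix. This channel sends $\mathsf P_{\chi,z}$ to $\mathsf P_{s\chi,z}$ and $\chi'$ to $s\chi'$. After whitening its input and output, its squared coordinate correlations are at most $\vartheta=s(1+\chi)/(1+s\chi)\in[s,1)$. It therefore multiplies $\mathcal D$ by at most $\vartheta$. Repeating \eqref{eq:dec} for $X''$ and using that $J_0'$ is increasing gives
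\[
I(z;X'')/n\le J_0(s\chi)+\vartheta\Delta+o(1).
\]

On the other hand, the law of $z$ given $X''$ is a mixture of spread laws and so is spread. Concentration in $N$ and Jensen's inequality give $\E|X''^\top z|/n\ge\sqrt{m(1+s\chi)/\alpha}-o(1)$. Apply \eqref{eq:up} at $X''$, with $nJ'$ the relative entropy of this conditional law from $\mathsf U$, rounded up. Averaging gives
\[
I(z;X'')/n\ge J-J_0'(\chi)(1-s)\chi-o(1).
\]
The two bounds imply
\[
\frac{1-s}{1+s\chi}\,\Delta\le J_0(s\chi)-J_0(\chi)+J_0'(\chi)(1-s)\chi=O((1-s)^2).
\]
Letting $s\uparrow1$ gives $\Delta=0$, which is (iii). By \eqref{eq:dec}, we also have $\mathcal D\to0$. \qed

\subsection*{A-VII. Proof of Proposition 1(iv)}

\begin{lemma}\label{lem:interp}
Let $z\in\R^n$ be random with $|z|^2\le n$ constant. Given $z$, let $X$ have $d$ independent columns $N(0,I+\frac Vdzz^\top)$. Put $\chi=V|z|^2/d$. For $0\le s<V$ and $k=(1+\chi)(1-s/V)$,
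\[
I(z;X)\le I(z;\sqrt sz+g)+\tfrac d2(k-1-\log k)+O\big((1+s^2)\sqrt n\big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal O$ be any observation independent of a column $X_j$ given $z$. Put $\hat z=\E[z\mid\mathcal O]$ and $a=V|\hat z|^2/d$. Bound $I(z;X_j\mid\mathcal O)$ by the mean relative entropy from $N(0,I+\frac Vd\hat z\hat z^\top)$. Since $\E[\ip{z,\hat z}^2\mid\mathcal O]\ge|\hat z|^4$, this gives
\[
I(z;X_j\mid\mathcal O)\le\frac12\E\Big[\chi-a+\log\frac{1+a}{1+\chi}\Big]\le\frac s{2d}\mmse(z\mid\mathcal O)+\frac12(k-1-\log k).
\]
The last step uses $\log x\le kx-1-\log k$.

Let $O_r$ be a Gaussian observation of $z$ with signal-to-noise ratio $r$. Put $r_j=r+s(d-j)/d$ and $I_j=I(z;X_{\le j},O_{r_j})$. By the preceding bound and the Gaussian channel identity,
\[
I_{j+1}-I_j\le\tfrac12(k-1-\log k)+\tfrac s{2d}\big[\mmse(z\mid X_{\le j},O_{r_{j+1}})-\mmse(z\mid X_{\le j},O_{r_j})\big].
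\]
Average over $r\in[0,n^{-1/2}]$. By monotonicity, each bracket averages to at most $n^{3/2}s/d$. Sum over $j$, and use $I_d\ge I(z;X)$ and $I_0\le I(z;O_s)+\sqrt n/2$.
\end{proof}

Continue with the notation of Appendix A-VI. Let $X^\circ$ have law $\mathsf P_{\chi,z}$ given a uniform $z$, and let $f$ be the log-density of $X^\circ$ with respect to the standard Gaussian law. Since $\mathcal D\to0$, the transport inequality gives a coupling with $\E\|X^\circ-X'\|_F^2=o(n)$. By \eqref{eq:dens}, $|f(X^\circ)-f(X')|\le\|X^\circ-X'\|(\|X^\circ\|+\|X'\|)$. Also $\E f(X')\le0$ by Jensen's inequality. Therefore
\[
I(z;X^\circ)=nJ_0(\chi)-\E f(X^\circ)+o(n)\ge nA(\gamma)-o(n).
\]
Apply Lemma~\ref{lem:interp} with $s=t-\gamma$. By \eqref{eq:alg}, its middle term is $nA(t)+o(n)$. Its first term is at most the sum of the coordinatewise mutual informations, which is $n(\nu h-\nu P_sh)+o(n)$. Thus $A(\gamma)\le\nu h-\nu P_{t-\gamma}h+A(t)$. With (iii), this is the first claim in (iv).

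For the second claim, apply Lemma~\ref{lem:interp} to the original data with $z=y$, $V=\lambda$ and $s=t$. We condition on $|y|^2$, which has entropy $O(\log n)$. The result is $H(y\mid\F_0)/n\ge\E h(\ell_t)-A(t)-o(1)$. By \eqref{eq:ui}, the mean of $H_0$ is at least the maximum of $\E h(\ell_t)-A(t)$ over $[0,\gamma_*]$. By (i) and (iii), $H_0$ is at most this maximum. So equality holds almost surely. \qed

\subsection*{A-VIII. Proof of Theorem 1(a)}

\paragraph{(i) Procedure 1}
It respects the budget for large $n$. By \eqref{eq:us}, \eqref{eq:ito} and Proposition~\ref{prop:state}(iii)--(iv), every subsequential limit satisfies the hypotheses of Lemma~\ref{lem:greedy} in case (I). Hence $\gamma_R>T$ almost surely. By Lemma~\ref{lem:stable}, $\ip{\mu,\hat\mu_R}=|\hat\mu_R|^2+o_P(1)$. So the linear score has $\liminf\AUC\ge\Phi(\sqrt{T/2})$.

\paragraph{(ii) Arbitrary learners}
Fix $\varepsilon\in(0,1)$. Divide the queries of the learner into $R=\lceil b/\varepsilon\rceil$ rounds, and add random blocks that it ignores. Take a limit as in Proposition~\ref{prop:state}. Consider the schedule with times $0,\gamma_0,\dots,\gamma_R$ and measures $\delta_{\logit p},\nu_0,\dots,\nu_{R-1}$. Its cost is at most $b$. Its first interval satisfies (I), by \eqref{eq:ito} and the second claim in (iv).

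On $[\gamma_{j-1},\gamma_j]$, put $m(t)=\nu_{j-1}P_{t-\gamma_{j-1}}v$ and $\mathcal H(t)=\nu_{j-1}P_{t-\gamma_{j-1}}h-A(t)$. Then $\mathcal H'=(M-m)/2$. Parts (i), (iii) and (iv) give
\[
\mathcal H(\gamma_j)\ge H_j\ge H_{j-1}-\varepsilon\ge\mathcal H(t)-\varepsilon,
\]
so $\int_t^{\gamma_j}(m-M)\le2\varepsilon$. Parts (i) and (ii), with \eqref{eq:ito}, give $m(t)-M(t)\le\varepsilon+\gamma_j-t$. Use the first bound when $\gamma_j-t\ge\sqrt\varepsilon$ and the second otherwise. Then
\[
\int_t^{\gamma_j}(m-M)\le2\sqrt\varepsilon\,(\gamma_j-t).
\]

The measure $\nu_R$ has mass at least $1-b$ and is dominated by the law of $\ell_{\gamma_R}$. These laws form a tight family, so $M(\gamma_R)=\nu_Rv\ge c_b$ for a constant $c_b>0$ independent of $\varepsilon$. Dividing all measures of the schedule by $1+2\sqrt\varepsilon/c_b$ therefore makes it satisfy (I), at cost at most $b+2\sqrt\varepsilon/c_b$. Hence $\gamma_R\le\Gamma_{\rm I}(b+3\sqrt\varepsilon/c_b)$. Apply Lemmas~\ref{lem:auc} and \ref{lem:stable}, and let $\varepsilon\to0$. \qed

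\subsection*{A-IX. Proof of Theorem 2}

Merge repeated times in a schedule. Realize it by killing $(Y,\ell_t)$ at each $t_k$ with a probability that depends on $\ell_{t_k}$, and let $\tau$ be the killing time. Let $\Pr_0$ and $\Pr_1$ be the laws given $Y=0$ and $Y=1$, and put $\varphi(t)=\Pr_1(\tau\le t)$. The log-likelihood ratio $\Lambda_t=\ell_t-\logit p$ equals $t/2+B_t$ under $\Pr_1$. The cost of the schedule is $\E_1[p+(1-p)e^{-\Lambda_\tau};\tau<\infty]$. Since $m_k(t)=p\,\E_1[1-\sigma(\ell_t);\tau>t_k]$,
\begin{equation}\label{eq:rare}
\varphi(t_k)-\frac{t}{S(1-t/\lambda)}\le\frac{M(t)-m_k(t)}p\le\varphi(t_k)+\E_1\sigma(\ell_t)-\frac tS,
\qquad\E_1\sigma(\ell_t)\le2pe^t .
\end{equation}
The assumptions imply $\lambda\to\infty$ and $\gamma_*\sim S$. Fix a small $\delta>0$ and put $s_i=i\delta/\log S$. We will use $\int_0^\infty e^{-\sqrt{2x}}dx=1$.

\paragraph{(i) $\beta>1$}
Fix $T$, and use the times $t_k=s_k$ until $T$ is passed. At each $t_k$, kill $\Pr_1$-mass $(1+\delta)s_1/S$ among the survivors with $\Lambda_{t_k}\ge\sqrt{2(1-\delta)k\delta}$. This is possible because that threshold is met with probability at least $S^{-1+\delta-o(1)}$, whereas the total mass killed is $O(1/S)$. Now $\varphi(t_k)=(1+\delta)t_{k+1}/S$, so (P) holds by \eqref{eq:rare}. The cost is at most
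\[
\frac{1+\delta}{S\log S}\Big(\delta\sum_{k\ge0}e^{-\sqrt{2(1-\delta)k\delta}}+O(p\log S)\Big),
\]
which is eventually below $b$ if $\delta$ is small. Since $T$ was arbitrary, $\Gamma_{\rm I}(b)\ge\Gamma_{\rm P}(b)\to\infty$.

\paragraph{(ii) $\beta<1$ under (P)}
Let $c_i=\sqrt{2(1+\delta)i\delta}$. Choose $\delta$ and $N$ with $\delta\sum_{i=1}^Ne^{-c_i}>\beta$. Let $\mathcal E$ be the event that $\max_{t\le s_i}\Lambda_t>c_i$ for some $1\le i\le N$. By the reflection principle, $\Pr_1(\mathcal E)\le S^{-1-\delta+o(1)}$.

Suppose that a schedule of cost below $b$ reaches beyond $s_N$. By (P) and \eqref{eq:rare},
\begin{equation}\label{eq:need}
\varphi(s_i)\ge s_i/S-O(p)\qquad(1\le i\le N).
\end{equation}
Summation by parts gives
\[
\E_1[e^{-\Lambda_\tau};\tau\le s_N]\ge\frac{\delta}{S\log S}\sum_{i=1}^Ne^{-c_i}-O(p)-\Pr\nolimits_1(\mathcal E).
\]
Both error terms are $o(1/(S\log S))$, so the cost eventually exceeds $b$. This contradiction shows that the reach is at most $s_N\to0$, which proves (a).

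\paragraph{(iii) $\beta<1$ under (I)}
It suffices to prove \eqref{eq:need} under the hypothesis of (b). Choose $\epsilon\in(0,1)$ such that eventually $S\le2(1-\epsilon)t^\circ$, where $t^\circ=2(1-\epsilon)\log(1/p)$. For $t\le t^\circ$,
\[
\E_1\sigma(\ell_t)\le\E_1e^{\epsilon\ell_t}\le2p^{\epsilon^3}=o(1/S).
\]
Consider an interval with $t_k\le s_N$. The cost formula gives $\varphi(t_k)\le2e^{c_N}b+\Pr_1(\mathcal E)=o(1/S)$. So (I) at $t=t_k$ and \eqref{eq:rare} imply
\[
\frac{t_{k+1}^2-t_k^2}{2S}\le o(1/S)\,t_{k+1}+(t_{k+1}-t^\circ)_+ .
\]
Since $(t-t^\circ)_+\le t^2/(4t^\circ)\le(1-\epsilon)t^2/(2S)$, this forces $t_{k+1}=o(1)$. Letting $t\uparrow t_{k+1}$ in (I) gives $m_k(t_{k+1})\le M(t_{k+1})$. Hence $\varphi(t_k)\ge t_{k+1}/S-O(p)$. This yields \eqref{eq:need} and proves (b).

\paragraph{(iv) Strong signal}
Put $\mathcal U(t)=\int_0^t(M(u)-\E v(\ell_u))\,du$. By \eqref{eq:alg} and \eqref{eq:ito},
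\[
\mathcal U(\gamma_*)\ge2A(0)-2h(\logit p)=(1+o(1))\,pS/2-(2+o(1))\,p\log(1/p).
\]
Under the hypothesis of (c), $\mathcal U(\gamma_*)/p\to\infty$. As $\mathcal U(t)\le pt$, any maximizer $t_1$ of $\mathcal U$ on $[0,\gamma_*]$ tends to infinity. It is smaller than $\gamma_*$ because $\mathcal U'(\gamma_*)<0$. The one-step schedule from $0$ to $t_1$ has cost zero and satisfies (I). This proves (c). \qed

\end{document}
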